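# THE DIMENSION-FREE COMPLEXITY OF THE MEYER–POLAK PROBLEM FOR STRONGLY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION.

Many optimal control problems ask for the first value $\hat\lambda$ at which an expanding convex set $R(\lambda)$ meets a convex target $T$. The algorithm of Meyer and Polak [1] replaces this question by a sequence of easier ones: when does $R(\lambda)$ first meet a given hyperplane supporting $T$? The same hyperplane search drives the methods of Neustadt [2], Eaton [3], and Barr and Gilbert [4]; see [5] for a recent survey. Convergence is proved in [1], without a rate.

This paper determines how many searches are needed to find a $\mu\le\hat\lambda$ with $\operatorname{dist}(R(\mu),T)\le\varepsilon$, when the sets $R(\lambda)-T$ are strongly convex with radius $\rho$ and $\varepsilon\le\rho/100$. The worst case is taken over all dimensions and over all parameter sets and families admitted in [1]. There are two main results.

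First, if the hyperplanes support $T$, the number of searches needed is exactly

$$\Big\lceil \frac{\rho^2}{2\rho\varepsilon+\varepsilon^2}\Big\rceil .$$

The Meyer–Polak algorithm, applied to $R(\lambda)-T$ with target $\{0\}$, attains this number without knowing $\rho$ or $\varepsilon$. Randomization does not save a single search. Neither does permission to inspect any fixed number of the sets $R(\lambda)$ in their entirety, at values of $\lambda$ of one's choice.

Second, the barrier disappears if the hyperplanes may be pushed past their supporting position. If they may be pushed a distance $\theta\le\rho$, then the number of searches and support points needed by a deterministic algorithm which knows $\rho$ is, up to logarithmic factors, of order

$$\sqrt{\frac\rho\varepsilon}+\frac{\rho}{\varepsilon+\theta}.$$

Up to such factors, then, the count can be reduced to its square root and no further, and this takes a displacement of order $\sqrt{\rho\varepsilon}$.

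The closest earlier results concern one fixed strongly convex set. For that problem the Frank–Wolfe, or Gilbert, iteration has error $O(1/k)$ in distance [6], and Halbey et al. [7] showed that this order is sharp for that iteration. Grimmer and Liu [8] and Pokutta [9] showed that the best order attainable with support points is $1/k^2$; a randomized lower bound is in [10]. These lower bounds give only the term $\sqrt{\rho/\varepsilon}$.

The fast algorithms for one set do not transfer directly to a family. Bisection on $\lambda$ has no uniform bound, because [1] assumes no modulus of continuity. Megiddo's parametric search [11] runs the whole algorithm once for each of its comparisons, which squares the count and cancels the gain. The main new device in this paper is a recursion (Lemma 5) which pays a logarithm in place of the square. For a finite parameter set $\Lambda$ it also replaces the factor $\log|\Lambda|$ of bisection by $\log\log|\Lambda|$, apart from an additive term (Theorem 7).

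## II. GEOMETRIC PROBLEM AND PRELIMINARIES.

Let $\mathcal H$ be a real Hilbert space, and let $B(c,r)$ denote a closed ball.

**Definition 1.** A nonempty compact convex set $K$ is *$\rho$-convex* if, whenever $\|s\|=1$ and $w$ minimizes $\langle s,\cdot\rangle$ on $K$,

$$K\subset B(w+\rho s,\rho).\tag{1}$$

It follows that $\operatorname{diam}K\le2\rho$, and that radii add when sets are added. In $E^n$, every nonempty intersection of balls of radius $\rho$ is $\rho$-convex [12]. We write $\operatorname{hull}_\rho A$ for the intersection of all balls of radius $\rho$ which contain $A$.

With $K(\lambda)=R(\lambda)-T$, the strongly convex case of Problem 1 of [1] takes the following form.

**Problem 1.** Let $\Lambda$ be a compact set of reals with least element $\lambda_{\min}$. Suppose that

(i) $K(\lambda)$ is $\rho$-convex for every $\lambda\in\Lambda$;

(ii) $K(\lambda')\subset K(\lambda'')$ when $\lambda'<\lambda''$;

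(iii) $K(\cdot)$ is upper semicontinuous, and some $K(\lambda)$ contains $0$.

Let $\hat\lambda$ be the least $\lambda$ with $0\in K(\lambda)$. Find an *$\varepsilon$-solution*, that is, a $\mu\in\Lambda$ with $\mu\le\hat\lambda$ and $\operatorname{dist}(0,K(\mu))\le\varepsilon$.

This is the notion of accuracy in Theorems 8, 12 and 14 of [1].

**Definition 2.** Let $\|s\|=1$. A *support query* $(\lambda,s)$ returns the minimizer of $\langle s,\cdot\rangle$ on $K(\lambda)$. An *inspection* of $\lambda$ returns the whole set $K(\lambda)$. A *search of depth $c$* returns

$$q(s,c)=\min\Big\{\lambda\in\Lambda\ \Big|\ \min_{w\in K(\lambda)}\langle s,w\rangle\le-c\Big\},$$

or $+\infty$ if this set is empty. By (iii) the set is closed. Negative depths are allowed.

**Remark:** Let $v$ maximize $\langle s,\cdot\rangle$ on $T$. Apart from conventions at the ends of $\Lambda$, $q(s,c)$ is the quantity $Q(v-cs,s)$ of [1], where only $c=0$ is used. An algorithm knows $\Lambda$ and learns about $K(\cdot)$ only through its queries. All other computation is free.

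## III. THE MEYER–POLAK ALGORITHM.

For the target $\{0\}$, the algorithm of [1] reads as follows.

**Algorithm 1:**

*Step 0:* Take $y_0\in K(\lambda_{\min})$. Set $\mu_0=\lambda_{\min}$ and $i=0$.

*Step 1:* If $y_i=0$, stop. Otherwise set $\lambda_i=q(y_i/\|y_i\|,0)$ and $\mu_{i+1}=\max\{\mu_i,\lambda_i\}$.

*Step 2:* Take $w_i\in K(\lambda_i)$ with $\langle y_i,w_i\rangle\le0$.

*Step 3:* Let $y_{i+1}$ be the point of least norm in $[y_i,w_i]$. Increase $i$ by one and go to Step 1.

When $T$ is a point, this is exactly Algorithm 1 of [1]. For other targets it is the variant which takes the same step length on both segments. Clearly $\mu_i\le\hat\lambda$ and $y_i\in K(\mu_i)$, so $\mu_i=\hat\lambda$ if the algorithm stops.

**Theorem 1.** After $k\ge1$ searches,

$$\operatorname{dist}(0,K(\mu_k))\le\rho\Big(\sqrt{1+1/k}-1\Big).\tag{2}$$

Moreover, either $\mu_k=\hat\lambda$ or $\|y_k\|\le2\rho/k$.

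**Proof:** We may assume that $0\notin K(\mu_k)$. Put $c=\rho+\operatorname{dist}(0,K(\mu_k))$. Applying (1) at the point of least norm, we obtain a unit vector $s$ with $K(\mu_k)\subset B(cs,\rho)$. With the notation $w^*=w/\|w\|^2$, this says that

$$2c\langle s,w^*\rangle\ge1+(c^2-\rho^2)\|w^*\|^2\qquad\text{for all }w\in K(\mu_k).\tag{3}$$

For $i<k$, let $v_i$ be the point of $[y_i,w_i]$ orthogonal to $y_i$. It lies in $K(\mu_k)$. The point $y_{i+1}$ is the foot of the altitude from $0$ in the right triangle $0,y_i,v_i$, and hence

$$y_{i+1}^*=y_i^*+v_i^*,\qquad \|y_{i+1}^*\|^2=\|y_i^*\|^2+\|v_i^*\|^2 .$$

Summing (3) over $y_0,v_0,\dots,v_{k-1}$ gives

$$2c\|y_k^*\|\ge k+1+(c^2-\rho^2)\|y_k^*\|^2\ge2\|y_k^*\|\sqrt{(k+1)(c^2-\rho^2)}.$$

Thus $kc^2\le(k+1)\rho^2$, which is (2). The first inequality also gives $\|y_k\|\le2c/(k+1)\le2\rho/k$. ∎

## IV. LOWER BOUNDS.

We now show that (2) cannot be improved. As in the Frank–Wolfe lower bound of [13], we use the vertices of a simplex. Here they enter the family one at a time, so that a search is stopped by the next vertex before it can see the later ones.

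**Theorem 2.** Let $0\le\theta<\rho$, $\varepsilon>0$, $\alpha>0$ and $m\ge0$, and let the integer $k\ge1$ satisfy

$$k<\frac{(\rho-\theta)^2}{(\varepsilon+\theta)(2\rho+\varepsilon-\theta)}.\tag{4}$$

There are a dimension $n$, a finite $\Lambda$, and a random instance of Problem 1 in $E^n$ with the following property. Every algorithm, randomized or not, which makes at most $k$ searches, all of depth at most $\theta$, and at most $m$ inspections, returns an $\varepsilon$-solution with probability at most $\alpha$.

**Proof:** (a) *The sets.* Condition (4) is equivalent to $(\rho-\theta)\sqrt{1+1/k}>\rho+\varepsilon$. Choose $\theta'\in(\theta,\rho)$ for which this still holds, and put $r=\rho-\theta'$ and $\eta=r/\sqrt k$. Let $e_0,\dots,e_k$ be a uniformly random orthonormal system in $E^n$. Define

$$K_j=\operatorname{hull}_r\{\eta e_0,\dots,\eta e_j\}+B(0,\theta')\quad(0\le j\le k),\qquad K_{k+1}=B(0,\rho).\tag{5}$$

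These sets are $\rho$-convex. They increase with $j$, since $\eta\le r$. The point $c=\eta(e_0+\dots+e_k)$ is at distance $r$ from every $\eta e_i$. Hence $K_k\subset B(c,\rho)$, and

$$\operatorname{dist}(0,K_k)\ge r\sqrt{1+1/k}-\rho.\tag{6}$$

The right side exceeds $\varepsilon$.

(b) *The parameters.* Let $\Lambda=\{0,1,\dots,M^{k+1}-1\}$. Let $X_1,\dots,X_{k+1}$ be uniform on $\{1,\dots,M-1\}$, independent of each other and of the $e_i$. Put

$$a_j=\sum_{i=1}^jX_iM^{k+1-i},\qquad a_0=0 .$$

Set $K(\lambda)=K_j$ for $a_j\le\lambda<a_{j+1}$, and $K(\lambda)=K_{k+1}$ for $\lambda\ge a_{k+1}$. By (6), the only $\varepsilon$-solution is $\hat\lambda=a_{k+1}$. It belongs to each of the intervals $J_j=[a_j,a_j+M^{k+1-j})$.

(c) *A simulated run.* Fix the random choices of the algorithm. Call stage $j$ the part of the run in which exactly $j$ searches have been completed. In stage $j$, give the following answers.

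- An inspection of $\lambda$ returns $K(\lambda)$ if $\lambda<a_{j+1}$, and $B(0,\rho)$ otherwise.
- A search returns the smaller of its true answer and $a_{j+1}$.

These answers depend only on $e_0,\dots,e_j$ and $X_1,\dots,X_{j+1}$.

An inspection is answered truthfully unless $\lambda\in J_{j+1}$. Condition on $e_0,\dots,e_j$ and $X_1,\dots,X_j$, which determine the earlier stages. Each inspection in stage $j$ then has at most two possible answers. So fewer than $2^{m+1}$ values can be inspected or returned as output during this stage. Each lies in $J_{j+1}$ for at most one value of $X_{j+1}$. The probability that stage $j$ inspects or outputs a point of $J_{j+1}$ is therefore at most $2^{m+1}/(M-1)$.

A search in direction $s$ is answered truthfully if $\eta\langle s,e_{j+1}\rangle\le\theta'-\theta$. Indeed, the point $w=\eta e_{j+1}-\theta's$ of $K_{j+1}$ then has $\langle s,w\rangle\le-\theta$. Given all the $X_i$ and $e_0,\dots,e_j$, the direction $s$ is fixed, and $e_{j+1}$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Hence the mean of $\langle s,e_{j+1}\rangle^2$ is at most $1/(n-k)$.

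By Chebyshev's inequality, outside an event of probability at most

$$\frac{(k+1)2^{m+1}}{M-1}+\frac{k\eta^2}{(\theta'-\theta)^2(n-k)},$$

the simulated run is the true run and its output is not $\hat\lambda$. Take $M$ and $n$ large. ∎

A support query is weaker than an inspection. Theorem 1 and the case $\theta=0$ of Theorem 2 therefore give the first main result.

**Corollary.** Let $0<\varepsilon\le\rho/3$. Consider algorithms which use searches of depth at most $0$ and a bounded number of inspections, and which find an $\varepsilon$-solution of every instance with probability at least $1/2$. The least possible worst-case number of searches is $\lceil\rho^2/(2\rho\varepsilon+\varepsilon^2)\rceil$, and Algorithm 1 attains it.

The large set $\Lambda$ in Theorem 2 serves only to defeat bisection. It is not needed against an algorithm which *works from below*. By this we mean that its searches have depth at most $0$, and that it never inspects or outputs a value above both $\lambda_{\min}$ and all previous search results.

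**Theorem 3.** Let a deterministic algorithm work from below, with at most $k\ge1$ searches and any number of inspections. Then there is an instance in $E^{k+1}$, with $\Lambda=[0,k+1]$ and $K(\cdot)$ $2\rho$-Lipschitz in the Hausdorff metric, on which its output satisfies $\operatorname{dist}(0,K(\mu))\ge\rho(\sqrt{1+1/k}-1)$.

**Proof:** Use (5) with $\theta'=0$, and put $K(j+t)=(1-t)K_j+tK_{j+1}$ for $0\le t\le1$. Let $e_0,\dots,e_k$ be the coordinate vectors up to sign. When the $j$-th search is made, in direction $s$, choose the sign of $e_j$ so that $\langle s,e_j\rangle\le0$. The answer is then at most $j$, and the family on $[0,j]$ does not depend on the later signs. Thus $\mu\le k$, and (6) applies. ∎

For searches of unrestricted depth a weaker bound remains. Its order is known when one must produce a nearly optimal point of a single set [8]. Problem 1 asks only for a number, so we include a proof, which uses the same kind of resisting oracle.

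**Theorem 4.** If $k\ge1$ and $\varepsilon<\rho/(25k^2)$, no deterministic algorithm finds an $\varepsilon$-solution of every instance in $E^{2k+1}$ with a total of $k$ support queries and searches of arbitrary depth.

**Proof:** Take $\rho=1$, $\Lambda=\{0,1\}$, a unit vector $e_0$, and $K(1)=B(\frac34e_0,1)$. The answer to the $j$-th query, in direction $s_j$, is determined by the minimizer of $\langle s_j,\cdot\rangle$ on $K(0)$. When this query is made, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1},s_1,\dots,s_j$. Put

$$\eta=\frac1{8k^{3/2}},\qquad b_j=2\eta^2(k+1-j),\qquad p_0=\tfrac32e_0,\qquad p_j=\eta e_j-b_je_0 .$$

For $j\ge1$ we have $\|p_j\|^2\le17/(1024k^2)$, so all these points lie in $K(1)$. Answer the query using the minimizer $w$ on $\operatorname{hull}_1\{p_0,\dots,p_j\}$.

We claim that these answers are correct for both choices

$$K(0)=\operatorname{hull}_1\{p_0,\dots,p_k\},\qquad K(0)=\operatorname{hull}_1\{p_0,\dots,p_k,0\}.$$

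Let $c=w+s_j$ and $c_i=\langle c,e_i\rangle$. By (1), $B(c,1)$ contains $p_0,\dots,p_j$. In particular $c_0\ge1/2$. Form $c'$ by projecting $c_j$ onto $[0,\eta]$ and replacing $c_i$ by $0$ for $j<i\le k$. This increases none of the distances to $p_0,\dots,p_j$, so $w\in B(c',1)$. Since $c'-c\perp s_j$, we have $\|c'-w\|^2=1+\|c'-c\|^2$, and therefore $c'=c$. For $i>j$ it follows that

$$\|c-p_j\|^2-\|c-p_i\|^2=(b_j-b_i)(2c_0+b_j+b_i)-2\eta c_j\ge0 .$$

Likewise $\|c-p_j\|^2-\|c\|^2\ge b_j-2\eta c_j\ge0$. Both candidate sets thus contain $w$ and lie in $B(c,1)$, which proves the claim.

For the second choice the only $\varepsilon$-solution is $0$. For the first, put $t=1+1/(25k^2)$ and consider the unit vector

$$v=\tfrac45e_0+\tfrac3{5\sqrt k}(e_1+\dots+e_k).$$

For $j\ge1$ we have $\langle v,p_j\rangle\ge1/(20k^2)$, so

$$\|p_j-tv\|^2\le t^2+\frac{17}{1024k^2}-\frac1{10k^2}\le1.$$

Also $\|p_0-tv\|^2=\frac94-\frac{12}5t+t^2\le1$. Hence $K(0)\subset B(tv,1)$ and $\operatorname{dist}(0,K(0))>\varepsilon$. The only $\varepsilon$-solution is then $1$. ∎

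## V. AN ALGORITHM WITH DISPLACED HYPERPLANES.

We now give a procedure which halves the residual using searches of depth at most $\theta$, where $0\le\theta\le\rho$. It starts from

$$\mu\le\hat\lambda,\qquad y\in K(\mu),\qquad d=\|y\|>0,$$

and produces $\mu'\le\hat\lambda$ and $y'\in K(\mu')$ with $\|y'\|\le d/2$. Note that $d\le2\rho$, since $0$ and $y$ lie in $K(\hat\lambda)$. Only values $\lambda\ge\mu$ are considered in this section.

Let $e=y/d$ and $\gamma=d/2$. Let $P$ be the orthogonal projection onto $e^\perp$, and let $D=\{x\in e^\perp\mid\|x\|\le2\}$. For $x\in e^\perp$ put

$$\ell_w(x)=\gamma-\langle w,e+x\rangle,\qquad F_\lambda(x)=\max_{w\in K(\lambda)}\ell_w(x).$$

One support query gives $F_\lambda(x)$ and the maximizer. The function $F_\lambda$ is nondecreasing in $\lambda$, and $F_\lambda\ge\ell_y=-\gamma$.

**Lemma 1.** Let $u,x\in e^\perp$, let $\bar w$ attain $F_\lambda(u)$, and let $w\in K(\lambda)$. Put $g=F_\lambda(u)-\ell_w(u)$. Then

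$$F_\lambda(x)\le\ell_w(x)+2g+\rho\|x-u\|^2,\tag{7}$$

$$\|P\bar w\|^2\le2\rho\,(F_\lambda(u)+\gamma).\tag{8}$$

**Proof:** Let $s=e+u$ and $s'=e+x$. By (1), and since $\|s\|\ge1$,

$$F_\lambda(x)\le\ell_{\bar w}(x)+\rho\,\frac{\|s\|\|s'\|-\langle s,s'\rangle}{\|s\|}\le\ell_{\bar w}(x)+\frac\rho2\|x-u\|^2 .$$

The left side is at least $\ell_w(x)$. Taking $x=u+P(\bar w-w)/\rho$ gives $\|P(\bar w-w)\|^2\le2\rho g$. For $w=y$ this is (8). For general $x$ it gives

$$\ell_{\bar w}(x)-\ell_w(x)\le g+\sqrt{2\rho g}\,\|x-u\|\le2g+\frac\rho2\|x-u\|^2,$$

and (7) follows. ∎

We shall use the constants

$$h=\gamma+\theta,\qquad\kappa=\sqrt{\frac\gamma{8\rho}},\qquad\beta=\min\Big\{\kappa,\frac h{8\rho}\Big\},\qquad\delta=\frac{\kappa\gamma}{16}.$$

Put $\tau_0=1$ and $\Delta_0=\Delta_1=h/2$. For $i\ge1$ put

$$\tau_i=\sqrt{\Delta_i/(4\rho)},\qquad\Delta_{i+1}=\max\{(1-\tau_i/4)\Delta_i,\ \gamma/2\}.$$

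The $\Delta_i$ are nonincreasing and lie in $[\gamma/2,h/2]$, and $\kappa\le\tau_i\le1$. Consequently, for all $i\ge0$,

$$\frac{\Delta_i}{4\rho\tau_i}\ge\beta,\qquad(1-\tau_i/2)\Delta_i+2\delta\le\Delta_{i+1}.\tag{9}$$

**Definition 3.** A *left certificate of rank $i$* is a point $x\in D$. It *holds at* $\lambda$ if $i=0$ or $F_\lambda(x)\le\Delta_i$.

A *right certificate of rank $j$* is a function

$$\Phi(x)=\|x\|^2+\sum_\nu t_\nu\ell_{w_\nu}(x),\qquad t_\nu>0,$$

with finitely many terms and $\min_D\Phi\ge j\beta$. It *holds at* $\lambda$ if every $w_\nu$ lies in $K(\lambda)$.

A *state* of ranks $(i,j)$ consists of one certificate of each kind. It holds where both certificates do.

A left certificate which holds at $\lambda$ holds at all smaller values. A right certificate which holds at $\lambda$ holds at all larger ones. A rank may always be lowered.

**Lemma 2.** (i) If a left certificate of rank $i\ge8/\kappa$ holds at $\lambda$, then $\lambda<\hat\lambda$.

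(ii) A right certificate of rank $j\ge4/\beta$ which holds at $\lambda$ yields, without queries, a point $y'\in K(\lambda)$ with $\|y'\|\le d/2$.

**Proof:** (i) We have $1/\tau_1\ge2$. As long as $\Delta_{\nu+1}>\gamma/2$, with $\nu\ge1$, we also have $1/\tau_{\nu+1}\ge1/\tau_\nu+1/8$. Since $1/\tau_i\le1/\kappa$, it follows that $\Delta_i=\gamma/2$. Hence $\langle w,e+x\rangle\ge\gamma/2$ on $K(\lambda)$.

(ii) The sum $\sum t_\nu\ell_{w_\nu}$ is nonempty and is nonnegative on $D$. Put $\psi(w)=\langle w,e\rangle+2\|Pw\|$. The point $\bar w=\sum t_\nu w_\nu/\sum t_\nu$ of $K(\lambda)$ then satisfies $\psi(\bar w)\le\gamma$. If $\langle\bar w,e\rangle\ge0$, take $y'=\bar w$. Otherwise take the point $y'$ of $[y,\bar w]$ orthogonal to $e$. Since $\psi$ is convex, $2\|y'\|=\psi(y')\le\max\{d,\gamma\}=d$. ∎

The next algorithm raises one of the two ranks by one. It is a step of the accelerated gradient method [14]. The alternative between primal and dual progress follows the viewpoint of [15], and (7) is an inexact model in the sense of [16].

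**Algorithm A** (one move from a state $(x,\Phi)$ of ranks $(i,j)$):

*Step 0:* Let $z$ minimize $\Phi$ on $D$. Put $\tau=\tau_i$ and $u=(1-\tau)x+\tau z$.

*Step 1:* Receive a point $w$. Put $\Phi'=\Phi+\ell_w/(2\rho\tau)$, and let $z'$ minimize $\Phi'$ on $D$. Put

$$x'=(1-\tau)x+\tau z',\qquad\pi=\ell_w(z')+2\rho\tau\|z'-z\|^2 .$$

*Step 2:* If $\pi\ge\Delta_i/2$, return $(x,\Phi')$ with ranks $(i,j+1)$. This is a *right move*. Otherwise return $(x',\Phi)$ with ranks $(i+1,j)$. This is a *left move*.

A move *at $\lambda$* is one in which $w$ attains $F_\lambda(u)$.

**Lemma 3.** Suppose that the state holds at $\lambda$.

(i) If $w\in K(\lambda)$ and the move is a right move, the new state holds at $\lambda$.

(ii) If $w\in K(\lambda)$ and $F_\lambda(u)\le\ell_w(u)+\delta$, the new state holds at $\lambda$, whichever move is made.

(iii) If $F_\lambda(u)\ge h$, the move at $\lambda$ is a right move.

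**Proof:** (i) Since $\Phi(z')\ge\Phi(z)+\|z'-z\|^2$, we have $\min_D\Phi'\ge\min_D\Phi+\pi/(2\rho\tau)$. By (9), the increase is at least $\beta$.

(ii) Note that $x'-u=\tau(z'-z)$. Also $(1-\tau)\ell_w(x)\le(1-\tau)\Delta_i$, both sides being zero when $i=0$. Hence

$$\ell_w(x')+2\rho\|x'-u\|^2\le(1-\tau)\Delta_i+\tau\pi.\tag{10}$$

For a left move, (7), (10) and (9) give $F_\lambda(x')\le(1-\tau/2)\Delta_i+2\delta\le\Delta_{i+1}$.

(iii) By (8), the left side of (10) is at least

$$F_\lambda(u)-\frac{\|Pw\|^2}{8\rho}\ge\frac{3F_\lambda(u)-\gamma}4\ge\frac h2\ge\Delta_i .$$

Thus $\pi\ge\Delta_i$. ∎

At a fixed $\lambda$, repeated moves soon lead to one of the conclusions of Lemma 2. The difficulty is to make the moves before the right $\lambda$ is known. We do this by making progress on a whole interval, while keeping a certificate for each part that is cut away. An *interval* will mean a nonempty set $[a,b)=\{\lambda\in\Lambda\mid a\le\lambda<b\}$, with $a\in\Lambda$ and $b\in\Lambda\cup\{+\infty\}$.

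**Definition 4.** Let a state of ranks $(i,j)$ hold on $[a,b)$. An *$m$-reduction* consists of

(a) an interval $[a',b')\subset[a,b)$ and a state holding on it, whose ranks satisfy $i'\ge i$, $j'\ge j$ and $i'+j'\ge i+j+m$;

(b) if $a'>a$, a left certificate of rank $i+m$ holding on $[a,a')$; and if $b'<b$, a right certificate of rank $j+m$ holding on $[b',b)$.

The interval $[a',b')$ need not contain $\hat\lambda$.

To construct a 1-reduction of a state $\sigma$, let $u$ be the point which $\sigma$ determines in Algorithm A, and put $f(\lambda)=F_\lambda(u)$. Let $\lambda[c]$ be the least $\lambda$ with $f(\lambda)\ge c$, or $+\infty$ if there is none. When $f(a)<c\le h$, it exceeds $a$ and is found by one search, of depth $(c-\gamma)/\|e+u\|\le\theta$. Every move below starts from the same state $\sigma$.

**Algorithm B:**

*Step 0:* If $f(a)\ge h$, go to Step 4.

*Step 1:* Put $c=h$. If $\lambda[h]<b$, make the move at $\lambda[h]$, record its right certificate, and set $b=\lambda[h]$.

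*Step 2:* If $c-f(a)\le\delta$, go to Step 4. Otherwise put $c'=(f(a)+c)/2$ and $\lambda=\lambda[c']$.

*Step 3:* If $\lambda\ge b$, set $c=c'$. Otherwise make the move at $\lambda$ and record the new certificate; after a left move set $a=\lambda$, and after a right move set $b=\lambda$ and $c=c'$. Go to Step 2.

*Step 4:* Make the move at $a$. Return $[a,b)$, the new state, and the last recorded certificate of each kind.

**Lemma 4.** Algorithm B produces a 1-reduction with $O(\log(1/\kappa))$ queries.

**Proof:** If $f(a)\ge h$, the move at $a$ is a right move by Lemma 3(iii). The new state then holds on $[a,b)$ by Lemma 3(i).

Suppose that $f(a)<h$. The move in Step 1 is a right move, again by Lemma 3(iii). Whenever $a$ or $b$ changes, Lemma 3(ii) shows that the recorded certificate holds at the new endpoint, and hence on the discarded side. This gives (b).

At each visit to Step 2 we have $f<c$ on $[a,b)$. So at Step 4 the point $w$ attaining $f(a)$ satisfies the hypothesis of Lemma 3(ii) for every $\lambda\in[a,b)$. This gives (a).

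Finally, Step 3 at least halves $c-f(a)$. This quantity starts at no more than $h+\gamma\le3\rho$, and $\delta=\rho\kappa^3/2$. ∎

If a state of ranks $(i,j)$ holds at $\lambda$, then $2m$ successive moves at $\lambda$ raise one of its ranks by at least $m$. We call this an *$m$-test at $\lambda$*. It returns either a left certificate of rank $i+m$ or a right certificate of rank $j+m$, holding at $\lambda$.

**Algorithm C** (one round, from a state $\sigma=(x,\Phi)$ holding on $[a,b)$):

*Step 0:* Compute an $m$-reduction. Denote its interval by $[a',b')$, its state by $\sigma'$, and its certificates in (b) by $\tilde x$ and $\tilde\Phi$.

*Step 1:* If $a'>a$, make a $2m$-test at $a'$, starting from $\sigma$. If it returns a right certificate, stop with the interval $[a,a')$ and the state $(\tilde x,\Phi)$.

*Step 2:* If $b'<b$, make a $2m$-test at $b'$, starting from $\sigma$. If it returns a left certificate, stop with the interval $[b',b)$ and the state $(x,\tilde\Phi)$.

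*Step 3:* Stop with the interval $[a',b')$ and the state $\sigma'$.

**Lemma 5.** Two successive rounds of Algorithm C produce a $2m$-reduction. Hence, if $m$-reductions cost at most $C(m)$ queries, one may take

$$C(2m)=2C(m)+16m.\tag{11}$$

**Proof:** We claim that one round satisfies (a) with $m$, and (b) with $2m$.

Suppose that the round stops in Step 1. The certificate $\tilde x$ holds on $[a,a')$ and has rank $i+m$, which gives (a). The certificate returned by the test has rank $j+2m$ and holds on the discarded part $[a',b)$.

Suppose that it stops in Step 2. Then $\tilde\Phi$ holds on $[b',b)$ and has rank $j+m$. The certificate returned by the test at $b'$ has rank $i+2m$ and holds on the discarded part $[a,b')$.

If it stops in Step 3, then $\sigma'$ gives (a), and the tests give (b). This proves the claim.

Two rounds therefore raise the sum of the ranks by at least $2m$. On each side, use the certificate from the last round which discarded something on that side. Its rank is large enough, because ranks never decrease. By monotonicity it also holds on whatever was discarded there earlier. Each round uses at most two tests of $4m$ queries each, which gives (11). ∎

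**Theorem 5.** Let $0<\varepsilon\le\rho/2$ and $0\le\theta\le\rho$. There is a deterministic algorithm which, given $\rho$, $\varepsilon$ and $\theta$, computes $\mu\le\hat\lambda$ and $y\in K(\mu)$ with $\|y\|\le\varepsilon$ for every instance of Problem 1. It uses

$$O\left(\Big[\sqrt{\frac\rho\varepsilon}+\frac\rho{\varepsilon+\theta}\log\Big(2+\frac\theta\varepsilon\Big)\Big]\log\frac\rho\varepsilon\right)\tag{12}$$

support queries and searches of depth at most $\theta$. The implied constant is absolute.

**Proof:** We first halve the residual. Put $m^*=\lceil8/\kappa\rceil+\lceil4/\beta\rceil$, and let $m$ be the least power of $2$ with $m\ge m^*$. The state $(0,\|\cdot\|^2)$ of ranks $(0,0)$ holds on $[\mu,+\infty)$. Compute an $m$-reduction of it, with interval $[a',b')$ and ranks $(i',j')$.

By (b) and Lemma 2(i), all of $[\mu,a')$ lies below $\hat\lambda$. Hence $a'\le\hat\lambda$. If $j'\ge4/\beta$, take $\mu'=a'$ and obtain $y'$ from Lemma 2(ii).

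Otherwise $i'\ge8/\kappa$, so $[a',b')$ also lies below $\hat\lambda$. Then $b'\le\hat\lambda$, and in particular $b'$ is finite. Take $\mu'=b'$ and apply Lemma 2(ii) to the right certificate in (b).

By Lemmas 4 and 5, this costs $O(m\log(m/\kappa))$ queries, where

$$m=O\Big(\sqrt{\rho/d}+\frac\rho{d+\theta}\Big).$$

For $d>\varepsilon$ the logarithm is $O(\log(\rho/\varepsilon))$.

Now start from $\mu=\lambda_{\min}$ and a support point of $K(\mu)$, and repeat while $d>\varepsilon$. Counted backwards from the last one, the values of $d$ are at least $\varepsilon,2\varepsilon,4\varepsilon,\dots$. Summing the costs gives (12). ∎

We can now state the second main result.

**Theorem 6.** Let $0<\varepsilon\le\rho/100$ and $0\le\theta\le\rho$. Let $N$ be the least number of support queries and searches of depth at most $\theta$ with which a deterministic algorithm can find an $\varepsilon$-solution of every instance of Problem 1. Then $N$ is bounded above by (12), and

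$$N\ge c\Big(\sqrt{\frac\rho\varepsilon}+\frac\rho{\varepsilon+\theta}\Big)$$

for an absolute constant $c>0$. For $\theta=\rho$ the two bounds differ by a factor $O(\log(\rho/\varepsilon))$.

**Proof:** The upper bound is Theorem 5. Theorem 4 gives the first term of the lower bound. Theorem 2 gives the second when $\theta\le\rho/100$, and for larger $\theta$ that term is bounded. ∎

## VI. A SPECIAL CASE: FINITE PARAMETER SETS.

When $\Lambda$ is finite, as it is for a bounded discrete time horizon, searches can be avoided altogether. Bisection over a method for one set costs $O(\sqrt{\rho/\varepsilon}\,\log|\Lambda|)$ support queries. Lemma 5 lets the bisection steps share their work.

**Theorem 7.** Let $2\le|\Lambda|<\infty$, $L=\lceil\log_2|\Lambda|\rceil$ and $0<\varepsilon\le\rho/2$. Given $\rho$ and $\varepsilon$, one can compute $\mu$ and $y$ as in Theorem 5 with no searches and

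$$O\Big(\big[\sqrt{\rho/\varepsilon}+L\log(\rho/\varepsilon)\big]\log(2L)\Big)$$

support queries.

**Proof:** Use the constants of Section V with $\theta=\rho$, so that $m^*=O(\sqrt{\rho/d})$. Put $m_0=\lceil m^*/L\rceil$. In Definition 4(a), measure progress on an interval $I$ by

$$i+j-m_0\lceil\log_2|I|\rceil$$

in place of $i+j$. Shrinking $I$ does not decrease this quantity, so Lemma 5 remains valid.

An $m_0$-reduction now costs at most $2m_0$ support queries. If $|I|=1$, make $m_0$ moves at its only point. Otherwise make an $m_0$-test at the element $\lambda$ of $I=[a,b)$ which has $\lceil|I|/2\rceil$ predecessors in $I$. Keep $[\lambda,b)$ if the test returns a left certificate, and $[a,\lambda)$ otherwise. Leave the state unchanged. In either case $\lceil\log_2|I|\rceil$ drops by at least one.

Take $m=2^rm_0$ with $2L\le2^r<4L$. An $m$-reduction of the initial state then has $i'+j'\ge m-m_0L\ge m^*$. The residual is therefore halved as in Theorem 5. By (11), the cost is $O((m^*+L)\log(2L))$. Sum this over the $O(\log(\rho/\varepsilon))$ halvings. ∎

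## VII. CONCLUSION.

For strongly convex sets and a point target, the Meyer–Polak algorithm makes the best possible use of supporting hyperplanes in the dimension-free worst case. No inner iteration on a bounded number of sets lowers the number of searches. Displacing the hyperplanes does lower it, and Theorem 6 determines the gain at every displacement up to logarithmic factors.

We have not determined whether those logarithms are necessary. The hard families are instances of the geometric problem, in a dimension which grows with the number of queries. We do not claim that they are reachable sets of linear systems, whose additional structure may permit better bounds.

## REFERENCES

[1] G. Meyer and E. Polak, "A decomposition algorithm for solving a class of optimal control problems," Memorandum ERL-M263, University of California, Berkeley, 1969.

[2] L. W. Neustadt, "Synthesizing time optimal control systems," J. Math. Anal. Appl., Vol. 1 (1960), pp. 484-493.

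[3] J. H. Eaton, "An iterative solution to time-optimal control," J. Math. Anal. Appl., Vol. 5 (1962), pp. 329-344.

[4] R. O. Barr and E. G. Gilbert, "Some iterative procedures for computing optimal controls," Proc. Third IFAC Congress, London, 1966.

[5] M. E. Buzikov and A. M. Mayer, "Numerical methods for solving minimum-time problem for linear systems," arXiv:2410.20963 (2024).

[6] D. Garber and E. Hazan, "Faster rates for the Frank-Wolfe method over strongly-convex sets," Proc. ICML, 2015.

[7] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta, "Lower bounds for Frank-Wolfe on strongly convex sets," arXiv:2602.04378 (2026).

[8] B. Grimmer and N. Liu, "Lower bounds for linear minimization oracle methods optimizing over strongly convex sets," arXiv:2602.22608 (2026).

[9] S. Pokutta, "The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets," arXiv:2612.16902 (2026).

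[10] S. Pokutta, "Lower bounds for randomized linear-oracle optimization over strongly convex sets," arXiv:2610.13590 (2026).

[11] N. Megiddo, "Combinatorial optimization with rational objective functions," Math. Oper. Res., Vol. 4 (1979), pp. 414-424.

[12] J.-P. Vial, "Strong convexity of sets and functions," J. Math. Econom., Vol. 9 (1982), pp. 187-205.

[13] M. Jaggi, "Revisiting Frank-Wolfe: projection-free sparse convex optimization," Proc. ICML, 2013.

[14] Yu. Nesterov, "Smooth minimization of non-smooth functions," Math. Programming, Vol. 103 (2005), pp. 127-152.

[15] Z. Allen-Zhu and L. Orecchia, "Linear coupling: an ultimate unification of gradient and mirror descent," Proc. ITCS, 2017.

[16] O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," Math. Programming, Vol. 146 (2014), pp. 37-75.
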